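\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Tarm}{T_{\mathrm{arm}}}
\newcommand{\Tthr}{T_{\mathrm{thr}}}

\title{The Exact Cost of Exploring the Threshold in Bandit Outlier Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandit outlier detection, an arm is an outlier if its expected reward exceeds $\theta=\mu+k\sigma$, where $\mu$ and $\sigma$ are the mean and standard deviation of the expected rewards of all $n$ arms. We determine how well this threshold can be learned. For rewards in $[0,1]$, a budget of $T$ adaptive pulls is asymptotically worth one Poisson observation with mean $\sqrt{8\pi e}\,T\sigma^2/\log\min\{n,T\}$. One algorithm produces such an observation on every instance, even for vector rewards of any dimension. Conversely, on least favorable instances, the whole run of any algorithm can be simulated from such an observation. This gives the minimax confidence radius for $\theta$ with its exact constant. It also gives the minimax budget for outlier detection with tolerance $\epsilon$, for $1\le k=o(\sqrt n)$. That budget has order $(n\log(n/k^2)+k^2\log n)/\epsilon^2$, and we find its leading constant whenever one of the two terms dominates.
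\end{abstract}

\section{Introduction}

In a \emph{pure exploration} bandit problem, a learner samples arms one after another in order to answer a question about their expected rewards. The question is usually posed in terms that the learner knows beforehand, such as a rank or a cutoff value. Performance is measured by the number of pulls needed for a given reliability (\emph{fixed confidence}) or by the reliability reached with a given number of pulls (\emph{fixed budget}).

Outlier detection, introduced to bandits by \citet{zhuang}, has no cutoff known beforehand. An arm is an outlier when its expected reward is $k$ standard deviations above the average, so the cutoff depends on every arm. The learner has to explore both the arms and the threshold, a task known as \emph{double exploration}. \citet{zhang} separated the two explorations. Their algorithm ADE estimates the threshold by choosing arms at random and pulling each of them twice. They asked whether a tighter confidence interval for the threshold exists, what can be done under a fixed budget, and what the lower bound is.

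There are two obstacles to answering these questions exactly. First, pairs of pulls estimate $\sigma^2$, whereas the threshold involves $\sigma$. When the arms are nearly alike, the square root turns an error of $T^{-1/2}$ into one of $T^{-1/4}$. Second, a small variance can come from many arms that deviate slightly, from a few that deviate greatly, or from any mixture of these. Each case calls for a different number of pulls per arm, and the learner does not know which case holds.

We answer the three questions in the minimax sense by identifying the statistical experiment behind the problem. Let $N=\min\{n,T\}$. We show that learning $\sigma$ from $T$ adaptive pulls amounts to observing
\[
K\sim\Poi\Big(\sqrt{8\pi e}\;\frac{T\sigma^2}{\log N}\Big).
\]
Our algorithm continues the two-pull estimator sequentially. Roughly, it keeps pulling an arm as long as the arm's $t$-statistic exceeds one in absolute value, and $K$ counts the runs that survive. A randomization at the boundary makes the survival probability exactly computable for all reward distributions. Our converse reconstructs the run of an arbitrary algorithm from $K$ alone. It follows that the best confidence radius for the threshold has order $k\sqrt{\log N/T}$, with a constant that we determine. Finally, we solve the fixed budget detection problem and locate the value of $k$ at which the threshold becomes more expensive than the arms.

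\section{Related Work}

\citet{locatelli} studied the thresholding bandit problem, in which the cutoff is known. The $k$-sigma problem is due to \citet{zhuang}, and \citet{zhang} is the work closest to ours. Later papers change the definition of an outlier. \citet{zhu} use the median and the median absolute deviation, and \citet{ban} use neighborhoods of arms.

A second line of work estimates a function of all the arm means. \citet{baharav} treat smooth functions, \citet{wang} treat quantiles and related functionals, and \citet{lee} estimate the fraction of biased coins in a population. Sampling at many precisions is the usual way to reach the parametric rate up to logarithmic factors, as in precision sampling \citep{andoni} and multilevel nested simulation \citep{giles}. \citet{nguyen}, building on preprints of Dewasurendra, finds the order of the adaptive cost for certain convex measures of dispersion. His lower bounds mix perturbations over many scales, as ours does. These results do not give a limit experiment or a sharp constant for the standard deviation. \citet{maiti} estimate a Euclidean norm with no logarithmic loss when any unit vector may be measured. Our lower bound concerns pulls of single arms.

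Searching for atypical arms is a related but different task. \citet{castro} gives lower bounds for adaptive detection of sparse signals. \citet{jamieson} and \citet{heide} find a good arm of unknown rarity and gap with a logarithmic overhead.

We borrow several tools. Our survival rule is inspired by the reverse-time martingale construction of Bernoulli factories by \citet{latuszynski}. The critical role of the boundary $\pm\sqrt t$ for Brownian motion goes back to \citet{breiman} and \citet{shepp}, and mixtures of likelihood ratios to \citet{robbins}. Reducing interleaved sampling to a one-coin problem follows \citet{lee}. Our final screening of arms is a form of sequential thresholding \citep{malloy}.

\section{Problem Formulation}

There are $n$ arms. Pulls of arm $i$ return independent rewards from an unknown distribution on $[0,1]$ with mean $y_i$. For a given $k\ge1$, put
\[
\mu=\frac1n\sum_{i=1}^n y_i,\qquad \sigma^2=\frac1n\sum_{i=1}^n|y_i-\mu|^2,\qquad \theta=\mu+k\sigma .
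\]
An algorithm with budget $T$ may be adaptive and randomized, and never makes more than $T$ pulls. Its \emph{transcript} consists of its internal randomness, its pulls and the observed rewards. Fix $\delta\in(0,1/2)$. We study two quantities.
\begin{itemize}
\item The \emph{optimal radius} $r^*$ is the infimum of all $r$ for which some algorithm with budget $T$ returns $\hat\theta$ with $\P(|\hat\theta-\theta|\le r)\ge1-\delta$ on every instance.
\item The \emph{optimal budget} $T^*$ is the least budget with which some algorithm solves outlier detection with tolerance $\epsilon$. This means that on every instance, with probability at least $1-\delta$, it returns a set containing every arm with $y_i>\theta+\epsilon$ and no arm with $y_i<\theta-\epsilon$.
\end{itemize}
Throughout,
\[
N=\min\{n,T\},\qquad \ell=\log N,\qquad \kappa=\sqrt{8\pi e},\qquad \Gamma=\frac{\kappa T}{\ell}.
\]
Unless stated otherwise, limits are taken as $N\to\infty$, with no restriction on $T/n$. We write $C$ for absolute constants, $u^+$ and $u^-$ for positive and negative parts, and $\TV$ for total variation distance.

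Our estimator of $\sigma$ also applies to \emph{vector rewards}, which lie in a Euclidean ball of diameter one in $\mathbb R^d$. We analyze it in this generality, reading $|\cdot|$ as the norm. No constant depends on $d$.

\section{Algorithms and Results}

We first describe the estimator, then derive its basic properties, and then state the theorems.

\subsection{The Algorithm}

Fix $\eta\in(0,1)$, and set
\[
\omega=\ell^{1/10},\qquad c=(1-\eta)\Gamma,\qquad n'=\min\{n,\lfloor T/\omega\rfloor\},\qquad t_0=2\Big\lceil\frac{T}{\omega n'}\Big\rceil .
\]
For large $N$ we have $N/(2\omega)\le n'\le N$ and $2T/\omega\le n't_0\le4T/\omega$. The algorithm first computes an estimate $\hat\mu$ and subtracts it from all later rewards. These \emph{centered} rewards have norm at most one.

For a list $x=(x_1,\dots,x_s)$ of centered rewards of one arm, let $x^{-a}$ be the list without entry $a$. Define
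\begin{equation}\label{eq:rule}
U(x)=\frac1{s(s-1)}\sum_{a\ne b}x_a\cdot x_b\quad(s\ge2),\qquad
p(x)=\frac{U(x)^+}{\frac1s\sum_aU(x^{-a})^+}\quad(s\ge3),
\end{equation}
with $0/0=0$. For $s=2$, $U$ is a product of two pulls, as in ADE. Since $U(x)$ is the average of the values $U(x^{-a})$, convexity gives $p(x)\in[0,1]$.

A \emph{walker} holds a list from one arm. At each step it pulls that arm, appends the centered reward, and survives with probability $p$ of the new list.

\begin{algorithm}[h]
\caption{Walk$(c',t)$}
\begin{algorithmic}[1]
\FOR{each of the $n'$ working arms}
\STATE Draw a fresh list $x$ of $t_0$ centered rewards
\STATE Create $\Poi(c'U(x)^+/n')$ walkers, each holding a copy of $x$
\ENDFOR
\STATE Advance all live walkers independently, one step at a time, until their lists have length $t$
\STATE Let $J_s$ be the number of walkers alive at length $s$, for $t_0\le s\le t$
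\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Survivor Counting}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $\hat\mu$ be the average of $\lceil T/\omega\rceil$ pulls, each of a uniformly random arm
\STATE If $n'=n$, use all arms as working arms; otherwise draw $n'$ arms uniformly with replacement
\STATE // Choose the horizon
\STATE Put $c_0=c/\omega$ and $\mathcal T=\{2^jt_0: j\ge0,\ 2^jt_0\le\omega c\}$
\STATE Run Walk$(c_0,\max\mathcal T)$, halting early at the first $s\in\mathcal T$ with $J_s\ge\omega^3c_0/s$; let $t$ be the length reached
\STATE // Count the survivors and remove the bias
\STATE Run Walk$(c,t)$ afresh and let $J=J_t$
\STATE Let $\hat\beta$ be the average of $U(x)^-$ over $\lceil T/(\omega t)\rceil$ fresh lists of length $t$, each from a uniformly random working arm
\STATE \textbf{Output:} $\hat\mu$ and $K=(J-\lfloor c\hat\beta\rfloor)^+$
\end{algorithmic}
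\end{algorithm}

If Algorithm~\ref{alg:main} is about to exceed $T$ pulls, it halts with $K=0$.

\medskip\noindent\textbf{Remark:} If $\bar x$ and $\hat v$ are the sample mean and unbiased sample variance of $x$, then
\begin{equation}\label{eq:tstat}
U(x)=|\bar x|^2-\hat v/s .
\end{equation}
Thus a walker dies once its $t$-statistic is at most one in absolute value. It surely survives if the statistic stays above one after the deletion of any entry.

\subsection{Construction of Confidence Interval}

Consider one arm, with centered rewards $X_1,X_2,\dots$ of mean $z$. Then $|X_a|\le1$ and $v=\E|X_a-z|^2\le1/4$. Put
\[
U_s=U(X_1,\dots,X_s),\qquad W_s=U_{t_0}^+\prod_{r=t_0+1}^sp(X_1,\dots,X_r),\qquad h_s=\E[W_s\mid X_1,\dots,X_{t_0}].
\]
Given the arm's initial list, the number of its walkers alive at length $s$ is Poisson with mean $c'h_s/n'$. The first lemma explains the choice of $p$.

\begin{lemma}\label{lem:id}
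Let $f$ be a bounded symmetric function of lists of length $t_0$. Put $f_{t_0}=f$ and
\[
f_s(x)=\frac{\sum_aU(x^{-a})^+f_{s-1}(x^{-a})}{\sum_aU(x^{-a})^+}\qquad(s>t_0).
\]
For every bounded symmetric function $g$ of lists of length $s$,
\[
\E[f\,W_s\,g]=\E[U_s^+f_s\,g],
\]
where each function is applied to the initial segment of $(X_a)$ of the appropriate length. In particular, $\E h_s=\E U_s^+=|z|^2+\E U_s^-$.
\end{lemma}

\begin{proof}
The case $s=t_0$ is the definition. For $s>t_0$, the function $\E[pg\mid X_1,\dots,X_{s-1}]$ is symmetric. Induction and then exchangeability give
\[
\E[fW_{s-1}\,pg]=\E[U_{s-1}^+f_{s-1}\,pg]
=\E\Big[pg\cdot\frac1s\sum_aU(X^{-a})^+f_{s-1}(X^{-a})\Big]=\E[U_s^+f_sg].
\]
For the last claim take $f=g=1$. Then $f_s=1$ wherever $U>0$, and $\E U_s=|z|^2$.
\end{proof}

The term $|z|^2$ is the signal. The term $\E U_s^-$ accounts for walkers that are alive now and will die later. It determines the cost of the algorithm.

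\begin{lemma}\label{lem:neg}
Always $U_s^-\le2/s$. As $s\to\infty$, we have $s\,\E U_s^-\le1/\kappa+o(1)$, uniformly over reward distributions and dimensions.
\end{lemma}

Walkers of one arm share an initial list. The next lemma shows that this adds little variance.

\begin{lemma}\label{lem:var}
For all $s\ge t_0$, we have $\Var h_s\le C(|z|^2+1/s)/t_0$.
\end{lemma}

It remains to turn a Poisson count into an interval. Let $w(\delta)$ be the infimum of all $w$ for which some randomized rule $D$ satisfies
\[
\P_{K\sim\Poi(\lambda)}\big(|D(K)-\sqrt\lambda|\le w\big)\ge1-\delta\qquad\text{for all }\lambda\ge0 .
\]
Call $\delta$ \emph{regular} if $w$ is continuous at $\delta$. Since $w$ is monotone, all but countably many $\delta$ are regular. Let $\Phi$ be the standard normal distribution function.

\begin{lemma}\label{lem:w}
We have $\frac12\Phi^{-1}(1-\delta)\le w(\delta)\le\sqrt{\frac12\log(2/\delta)}$. In particular, $w(\delta)^2\sim\frac12\log(1/\delta)$ as $\delta\to0$.
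\end{lemma}

Given such a rule $D$, our estimate of the threshold is
\begin{equation}\label{eq:est}
\hat\theta=\hat\mu+kD(K)/\sqrt c .
\end{equation}

\subsection{Theoretical Results}

The first two theorems are the two directions of the Poisson description. In both, $\eta\in(0,1)$ is fixed and may be arbitrarily small.

\begin{theorem}[Attainability]\label{thm:up}
Algorithm~\ref{alg:main} has budget $T$. Uniformly over all instances, including those with vector rewards of any dimension,
\[
\TV\big(K,\ \Poi((1-\eta)\Gamma\sigma^2)\big)\to0\qquad\text{and}\qquad\Gamma\,\E|\hat\mu-\mu|^2\to0 .
\]
\end{theorem}

\begin{theorem}[Converse]\label{thm:low}
For each $\lambda\ge0$ there are priors $\Pi_\lambda$ on Bernoulli instances, depending on $n$ and $T$, with the following properties.
\begin{enumerate}
\item Under $\Pi_\lambda$, we have $\Gamma\sigma^2\to\lambda$ and $\Gamma(\mu-\frac12)^2\to0$ in probability.
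\item Every algorithm with budget $T$ has a randomized map $\mathcal S$ from integers to transcripts, not depending on $\lambda$, such that for each fixed $\lambda$,
\[
\TV\big(\text{transcript under }\Pi_\lambda,\ \mathcal S(K)\big)\to0,\qquad\text{where }K\sim\Poi((1+\eta)\lambda).
\]
The convergence is uniform over algorithms.
\end{enumerate}
\end{theorem}

Neither theorem refers to a loss function. Applied to confidence intervals, they give the following.

\begin{theorem}[Optimal Confidence Radius]\label{thm:rad}
For every regular $\delta$, uniformly in $k\ge1$,
\[
r^*=(1+o(1))\;k\,w(\delta)\sqrt{\frac{\log\min\{n,T\}}{\sqrt{8\pi e}\;T}} .
\]
For any other $\delta$ the lower bound holds as stated, and the upper bound holds with the left limit $w(\delta-)$.
\end{theorem}

For outlier detection, define
\[
\Tarm=\frac{n\log(n/k^2)}{2\epsilon^2},\qquad\Tthr=\frac{w(\delta)^2\,k^2\log n}{\sqrt{8\pi e}\;\epsilon^2}.
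\]

\begin{theorem}[Sample Complexity]\label{thm:det}
Fix a regular $\delta$. If $n\to\infty$, $\epsilon\to0$ and $1\le k=o(\sqrt n)$, then
\[
(1-o(1))\max\{\Tarm,\Tthr\}\le T^*\le(1+o(1))(\Tarm+\Tthr).
\]
Hence $T^*\sim\Tarm$ when $k^2\ll n\log\log n/\log n$, and $T^*\sim\Tthr$ when $k^2\gg n\log\log n/\log n$.
\end{theorem}

The budget is not monotone in $k$. It has order $n\log n/\epsilon^2$ for constant $k$ and falls to order $n\log\log n/\epsilon^2$ at the transition, because a stricter rule admits fewer outliers. It then rises again, because errors in $\sigma$ are multiplied by $k$. In the worst case, the threshold is the bottleneck only for rules so strict that at most about $\log n/\log\log n$ arms can be outliers.

\paragraph{Comparison with RR, WRR and ADE:}
Ignore logarithmic factors, and suppose that $T$ pulls are spent on the threshold. The interval used by the algorithms RR and WRR of \citet{zhuang} has radius of order at least $k\sqrt{n/T}$. The interval of ADE has radius of order $k/\sqrt{T\sigma^2+\sqrt T}$. This is already the parametric rate when $\sigma$ is bounded away from zero, but it is $kT^{-1/4}$ in the worst case. Theorem~\ref{thm:rad} lowers the worst-case cost of accuracy $\epsilon$ from $(k/\epsilon)^4$ to $(k/\epsilon)^2\log N$. It also shows that neither this logarithm nor its constant can be improved.

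\section{Conclusion}

We showed that exploring the $k$-sigma threshold is asymptotically the same as observing one Poisson variable. From this we obtained the optimal confidence radius and the optimal budget for outlier detection. The results are minimax and asymptotic. Their error terms decay slowly, and we make no claim about performance at practical sizes. In the window $k^2\asymp n\log\log n/\log n$, our bounds on the budget differ by a factor of at most two. The exact constant there, and the case $k^2\asymp n$, remain open.

\appendix

\section{Proof of Confidence Intervals}

\begin{proof}[Proof of Lemma~\ref{lem:neg}]
We have $s(s-1)U_s=|\sum_aX_a|^2-\sum_a|X_a|^2\ge-s$, which gives the first claim.

By \eqref{eq:tstat}, $sU_s^-=(\hat v-|\sqrt s\,\bar X|^2)^+$. The sample variance is a U-statistic with a bounded kernel, so $\E|\hat v-v|\le C/\sqrt s$. We may therefore replace $\hat v$ by $v$.

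Fix $\zeta\in(0,1)$. Approximate $u\mapsto(v-u)^+$ within $\zeta$ on $[0,\infty)$ by a smooth $F$ that vanishes for $u\ge2$ and whose first three derivatives are bounded in terms of $\zeta$ alone. The third derivative of $x\mapsto F(|x|^2)$ then has operator norm at most some $C_\zeta$, in every dimension. Following Lindeberg, replace the vectors $X_a-z$ one at a time by copies of a centered Gaussian vector $G$ with the same covariance. Both kinds of vector have third absolute moment at most $C$. By Taylor's formula, the total change in the expectation of $F$ is at most $CC_\zeta/\sqrt s$. Since $\zeta$ is arbitrary,
\[
s\,\E U_s^-=\E\big(v-|\sqrt s\,z+G|^2\big)^++o(1).
\]
Let $v_j$ be the eigenvalues of the covariance, so that $\sum_jv_j=v$. Let $b_j$ be the coordinates of $\sqrt s\,z$ in its eigenbasis, and let $Z$ be standard normal. The last expectation is at most
\[
\sum_j\E\big(v_j-(b_j+\sqrt{v_j}Z)^2\big)^+\le v\,\E(1-Z^2)^+=\frac{2v}{\sqrt{2\pi e}}\le\frac1\kappa .
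\]
The first inequality holds because shifting a centered normal variable lowers the probability of every symmetric interval.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Apply Lemma~\ref{lem:id} with $f=U$ and $g=1$. Since $0\le h_s\le U_{t_0}^+$,
\begin{equation}\label{eq:h2}
\E h_s^2\le\E[U_{t_0}W_s]=\E[U_s^+f_s].
\end{equation}
For $U(x)>0$, the value $f_s(x)$ is the expected final value of $U$ in the following chain. Start from $x$ and delete entries one at a time until $t_0$ remain, choosing each entry with probability proportional to the value of $U^+$ after its deletion. Along this chain $U$ stays positive. We claim that
\begin{equation}\label{eq:chain}
f_s(x)\le U(x)+C/t_0 .
\end{equation}

Consider one step, from a list $x'$ of length $r\ge3$ with sum $S$ and $u=U(x')\in(0,1]$. Deleting entry $a$ changes $U$ by
\[
\xi_a=\frac{2(r-1)u-2x'_a\cdot(S-x'_a)}{(r-1)(r-2)} .
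\]
These changes sum to zero. Since $|S|^2\le r^2(u+1/r)$, they satisfy $|\xi_a|\le b:=27\sqrt{u+1/r}/r$. The expected value of $U^2$ after the step is
\[
\frac{\sum_a((u+\xi_a)^+)^3}{\sum_a(u+\xi_a)^+}\le u^2+4b^2 .
\]
Indeed, if $u\ge b$, the positive parts can be dropped, and expanding the cubes gives at most $u^2+3b^2+b^3/u$. If $u<b$, the ratio is at most $(u+b)^2\le4b^2$.

Let $m_r$ be the root mean square of $U$ at length $r$. We have shown that $m_{r-1}^2\le m_r^2+C(m_r+1/r)/r^2$. Summing over $r$, the maximum $m_*$ of the $m_r$ satisfies $m_*^2\le U(x)^2+C(m_*+1/t_0)/t_0$. Solving this quadratic inequality gives \eqref{eq:chain}.

By \eqref{eq:h2}, \eqref{eq:chain} and $\E h_s=\E U_s^+$,
\[
\Var h_s\le\Var U_s^++C\,\E U_s^+/t_0\le\Var U_s+C(|z|^2+2/s)/t_0 .
\]
Finally, expanding $U_s$ in the variables $X_a-z$ gives $\Var U_s\le4|z|^2v/s+2v^2/(s(s-1))$. As $s\ge t_0$, the lemma follows.
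\end{proof}

The Hellinger affinity of $\Poi(a)$ and $\Poi(b)$ is $\exp(-(\sqrt a-\sqrt b)^2/2)$. It bounds each error probability of the test that selects the more likely of the two laws. It also implies
\begin{equation}\label{eq:hel}
\TV(\Poi(a),\Poi(b))\le|\sqrt a-\sqrt b| .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:w}]
Fix $w>0$. For $x\ge0$, let $m(x)$ be the logarithmic mean of $x^2$ and $(x+2w)^2$, with $m(0)=0$. This is an increasing bijection of $[0,\infty)$. The likelihoods of $\Poi(x^2)$ and $\Poi((x+2w)^2)$ cross at $m(x)$. Take $D(K)=m^{-1}(K)+w$. When $\sqrt\lambda=x$, an error means that $K>m(x)$, or that $x>2w$ and $K<m(x-2w)$. Each event has probability at most $e^{-2w^2}$. This proves the upper bound.

Conversely, let $w'>w(\delta)$. A rule of radius less than $w'$ distinguishes $\sqrt\lambda=x$ from $\sqrt\lambda=x+2w'$ with both errors at most $\delta$. The sum of the errors is minimized by a threshold on $K$. As $x\to\infty$, the law of $\sqrt K-\sqrt\lambda$ tends to $\mathcal N(0,1/4)$, so this minimum tends to $2(1-\Phi(2w'))$. Hence $\Phi(2w')\ge1-\delta$.
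\end{proof}

\section{Proof of Theorem~\ref{thm:up}}

We analyze the algorithm without the cap on its pulls, and show that the cap is reached with probability $o(1)$. All estimates are uniform over instances.

\paragraph{Centering and working arms.}
We have $\Gamma\,\E|\hat\mu-\mu|^2\le\Gamma\omega/T\to0$. Let $q$ be the average of $|y_i-\hat\mu|^2$ over the working arms. The same average over all arms is $q_0=\sigma^2+|\hat\mu-\mu|^2$. If $n'=n$ then $q=q_0$. Otherwise, given $\hat\mu$, we have $\E(q-q_0)^2\le q_0/n'$, and therefore $\E(\sqrt q-\sqrt{q_0})^2\le1/n'\le2\omega/T$. In both cases,
\begin{equation}\label{eq:q}
\sqrt{cq}-\sqrt{c}\,\sigma\to0\quad\text{in probability.}
\end{equation}

From now on, condition on $\hat\mu$ and the working arms. Let $\beta_s\le2/s$ be the average of $\E U_s^-$ over the working arms. Consider Walk with $c'\le\Gamma$. Given the initial lists, $J_s$ is Poisson with a mean $\Lambda_s$ equal to $c'$ times the average of $n'$ independent variables $h_s$. Lemmas~\ref{lem:id} and~\ref{lem:var}, with $n't_0\ge2T/\omega$, give
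\begin{equation}\label{eq:mom}
\E\Lambda_s=c'(q+\beta_s),\qquad\Var\Lambda_s\le\frac{C\omega}{\ell}\,c'\Big(q+\frac1s\Big),\qquad\Var J_s\le Cc'\Big(q+\frac1s\Big).
\end{equation}

\paragraph{The horizon.}
For large $N$ the set $\mathcal T$ is nonempty, and its elements are at most $\omega c=\omega^2c_0\le T/\omega$. Imagine that the first walk continues to $\max\mathcal T$.

If $s\in\mathcal T$ and $qs\le\omega$, then $J_s$ has mean and variance at most $C\omega c_0/s$. By Chebyshev's inequality, it reaches $\omega^3c_0/s$ with probability at most $Cs/(\omega^5c_0)$. The sum of these bounds over $\mathcal T$ is $O(\omega^{-3})$.

Let $t^\dagger$ be the first $s\in\mathcal T$ with $qs\ge2\omega^3$, or $\max\mathcal T$ if there is none. In the former case, $\E J_{t^\dagger}\ge c_0q$ is at least twice the halting level. The walk then fails to halt by $t^\dagger$ with probability at most $C/(c_0q)\le C/\omega$. Note also that $q(t^\dagger-t_0)\le4\omega^3$.

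So with probability $1-o(1)$ we have $t\le t^\dagger$, and either $qt>\omega$ or $t=\max\mathcal T>\omega c/2$. On this event,
\begin{equation}\label{eq:hor}
q(t-t_0)\le4\omega^3\qquad\text{and}\qquad c/t\le2(cq+1)/\omega .
\end{equation}

\paragraph{The number of pulls.}
A walk to length $t$ makes $n't_0+\sum_{s=t_0}^{t-1}J_s$ pulls. For $t\in\mathcal T$ we have $\log(t/t_0)\le\log(\omega n')\le(1+o(1))\ell$. Lemma~\ref{lem:neg} therefore gives
\[
\sum_{s=t_0}^{t-1}\beta_s\le(1+o(1))\,\ell/\kappa .
\]
Up to length $t^\dagger$, the first walk has expected cost $O(T/\omega)$, so its cost is $o(T)$ with probability $1-o(1)$. Now condition on a value of $t$ satisfying \eqref{eq:hor}. In the second walk, by \eqref{eq:mom}, the sum $\sum_sJ_s$ has mean at most
\[
c\big(4\omega^3+(1+o(1))\ell/\kappa\big)=(1-\eta+o(1))T .
\]
Its standard deviation is at most $C\sum_s\sqrt{c(q+1/s)}\le C\sqrt{ct\omega^3}\le C\omega^2c=o(T)$. All other steps cost $O(T/\omega)$. Thus the total is below $T$ with probability $1-o(1)$.

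\paragraph{The law of the output.}
Put $\lambda=cq$ and $j=\lfloor c\hat\beta\rfloor$, and let $\Lambda=\Lambda_t$ in the second walk. Given $\Lambda$ and $\hat\beta$, we have $J\sim\Poi(\Lambda)$. The estimate $\hat\beta$ lies in $[0,2/t]$, has mean $\beta_t$, and has variance at most $4\omega/(tT)$. With \eqref{eq:mom} and \eqref{eq:hor}, this yields
\begin{equation}\label{eq:fin}
\E(\Lambda-c\hat\beta-\lambda)^2\le\frac{C\omega}{\ell}(\lambda+1),\qquad0\le c\hat\beta\le\frac{4(\lambda+1)}{\omega}.
\end{equation}

Suppose that $\lambda\le\sqrt\omega$. Then $c\hat\beta=o(1)$ and $j=0$. The inequality $|\sqrt\Lambda-\sqrt\lambda|\le\min\{|\Lambda-\lambda|^{1/2},|\Lambda-\lambda|/\sqrt\lambda\}$ and \eqref{eq:fin} show that $\sqrt\Lambda-\sqrt\lambda\to0$ in probability.

Suppose instead that $\lambda>\sqrt\omega$. Then $(\Lambda-j-\lambda)/\sqrt\lambda\to0$ in probability, and $j=o(\lambda)$. When $\Lambda>j$, the variable $J-j$ is distributed as $\Poi(\Lambda-j)$ plus an independent shift $\Poi(j)-j$, whose mean absolute value is at most $\sqrt j$. By unimodality, a unit shift changes $\Poi(a)$ in total variation by its largest point mass, which is at most $C/\sqrt a$. So the conditional law of $J-j$ is within $C\sqrt{j/(\Lambda-j)}$ of $\Poi(\Lambda-j)$. Both this distance and $\sqrt{\Lambda-j}-\sqrt\lambda$ tend to zero in probability.

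In either case, \eqref{eq:hel} and \eqref{eq:q} show that the distance from the conditional law of $J-j$ to $\Poi(c\sigma^2)$ tends to zero in probability. Taking the positive part cannot increase this distance. Averaging over the conditioning completes the proof. \qed

\section{Proof of Theorem~\ref{thm:low}}

The proof has three parts: an inequality for one arm, the choice of the prior, and the simulation.

\subsection{An Inequality for One Arm}

\begin{lemma}\label{lem:bm}
Let $B$ be a Brownian motion with unit variance and drift $s$ under $\P_s$. Every stopping time $\tau$ of $B$ satisfies
\[
\int_{\mathbb R}\P_s(\tau=\infty)\,\frac{ds}{|s|^3}\le\frac\kappa4\,\E_0\tau .
\]
\end{lemma}

\begin{proof}
Let $\psi$ be the even function that vanishes on $[-1,1]$ and is given for $z>1$ by
\[
\psi(z)=(z^2-1)\int_1^z\frac{2\,(e^{(u^2-1)/2}-u)}{(u^2-1)^2}\,du .
\]
The integrand is nonnegative and extends smoothly to $u=1$. Hence $\psi\ge0$, and $\psi$ has a locally Lipschitz derivative. Differentiation gives $\psi''-z\psi'+2\psi=2$ for $|z|>1$. Moreover,
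\begin{equation}\label{eq:psi}
\psi(z)\sim2e^{(z^2-1)/2}|z|^{-3}\qquad\text{as }|z|\to\infty .
\end{equation}
In particular, $\E\psi(Z)<\infty$ for a standard normal $Z$.

Put $V(x,t)=t\psi(x/\sqrt t)$. Off the curves $|x|=\sqrt t$, we have $(\partial_t+\frac12\partial_x^2)V=\mathbf 1\{|x|>\sqrt t\}\le1$. It\^o's formula applies by mollification, since $\psi'$ is locally Lipschitz. Apply it from a time $u>0$ to $t\wedge\tau$, on the event $\{\tau>u\}$. As $V\ge0$, localization and Fatou's lemma give $\E_0[V(B_t,t);\tau>t]\le u\,\E\psi(Z)+\E_0\tau$. Letting $u\to0$,
\begin{equation}\label{eq:V}
\E_0[V(B_t,t);\tau>t]\le\E_0\tau .
\end{equation}

Fix $\zeta\in(0,1)$, and let $I_t=\{s:|s|\ge\zeta,\ |B_t/t-s|\le\zeta|s|\}$. Since $B_t/t\to s$ under $\P_s$, Fatou's lemma and a change of measure give
\[
\int_{|s|\ge\zeta}\P_s(\tau=\infty)\frac{ds}{|s|^3}\le\liminf_{t\to\infty}\E_0\Big[\int_{I_t}e^{sB_t-s^2t/2}\frac{ds}{|s|^3};\ \tau>t\Big].
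\]
Write $z=B_t/\sqrt t$. If $s\in I_t$, then $|s|\ge|z|/((1+\zeta)\sqrt t)$ and $|z|\ge(1-\zeta)\zeta\sqrt t$. Also, $\int_{\mathbb R}e^{sB_t-s^2t/2}ds=\sqrt{2\pi/t}\,e^{z^2/2}$. So whenever $I_t$ is nonempty, the inner integral is at most
\[
(1+\zeta)^3\sqrt{2\pi}\;t\,e^{z^2/2}|z|^{-3}=(1+\zeta)^3(1+o(1))\frac{\sqrt{2\pi e}}2\,V(B_t,t).
\]
By \eqref{eq:psi}, the $o(1)$ is uniform as $t\to\infty$. Apply \eqref{eq:V}, note that $\sqrt{2\pi e}/2=\kappa/4$, and let $\zeta\to0$.
\end{proof}

\subsection{The Prior}

A Bernoulli arm \emph{with parameter $s$} has mean $(1+\tanh s)/2$. Suppose that in $t$ pulls the number of ones minus the number of zeros is $S$. The likelihood ratio against a fair coin is then $L_s=e^{sS}/\cosh^ts$. Define
\[
s_-^2=\frac{\ell^4}{T},\qquad s_+^2=\frac{N}{T\ell},\qquad\nu(ds)=\frac4{\kappa T}\,\mathbf 1\{s_-\le|s|\le s_+\}\frac{ds}{|s|^3}.
\]
For large $N$, the total mass $|\nu|$ and the second moment satisfy
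\begin{equation}\label{eq:nu}
|\nu|\le\ell^{-4},\qquad\int s^2\,d\nu=\frac{4\log(N/\ell^5)}{\kappa T}\le\frac\ell T .
\end{equation}
Under $\Pi_\lambda$, the parameters $s_i$ are independent with law $(1-\lambda|\nu|)\delta_0+\lambda\nu$, where $\delta_0$ is the point mass at zero.

Since $s_+\to0$, \eqref{eq:nu} shows that the mean of $\frac\Gamma n\sum_i(y_i-\frac12)^2$ tends to $\lambda$. Its variance is at most its mean times $\Gamma s_+^2/n\le\kappa/\ell^2$. By symmetry, $\Gamma\,\E(\mu-\frac12)^2=(\lambda+o(1))/n$. This proves the first part of the theorem.

For each arm, let $M=\int L_s\,d\nu$. For a fair coin, this is a nonnegative martingale started at $|\nu|$. Put $\xi=\ell^{-2}$, and say that the arm raises an \emph{alarm} at the first pull $\alpha$ with $M\ge\xi$. We freeze $M$ at that moment. One pull at most doubles $M$, so $M\le2\xi$ always.

\begin{lemma}\label{lem:alarm}
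Let $\gamma=(1+2/\ell)/T$. For large $N$, every bounded stopping time $\tau$ of a fair coin satisfies $\E[M_\alpha;\alpha\le\tau]\le\gamma\,\E\tau$.
\end{lemma}

\begin{proof}
The left side equals $R=\int\P_s(\alpha\le\tau)\,d\nu$, and $\P_0(\alpha\le\tau)\le R/\xi$. Generate the coin from $B$ by recording the sign of each successive displacement of size one. Under drift $s$ this is a coin with parameter $s$. Under zero drift, each toss takes mean time one.

Define a Brownian stopping time $\tau'$ as follows. If $\tau<\alpha$, stop after toss $\tau$. Otherwise let $B'$ be the increment of $B$ after toss $\alpha$, and stop once both processes $\pm B'_u-s_-u/2$ have hit $-(\log\ell)/s_-$. Under zero drift, this continuation has mean duration at most $4(\log\ell)/s_-^2$. If $|s|\ge s_-$, one of the two processes has drift at least $s_-/2$, so the continuation lasts forever with probability at least $1-1/\ell$. Lemma~\ref{lem:bm} and Wald's identity give
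\[
\Big(1-\frac1\ell\Big)R\le\frac{\E_0\tau'}T\le\frac{\E\tau}T+\frac{4\log\ell}{\ell^2}\,R .
\]
Rearranging proves the lemma.
\end{proof}

\subsection{The Simulation}

Take a Poisson process of rate $\lambda$ on $[0,\infty)$. Run the given algorithm, answering the pulls of each arm with fair coins until that arm raises an alarm. When arm $i$ does so, inspect the next unused interval of length $M_i$. If it contains a point, draw $s_i$ from the law $L_s\,\nu(ds)/M_i$. Otherwise put $s_i=0$. Answer later pulls of arm $i$ with parameter $s_i$. The procedure uses $\lambda$ only through the Poisson process.

Let $Q$ be the law of the simulated transcript together with the parameters of the alarmed arms. Let $P$ be the law of the same data in a real run under $\Pi_\lambda$. In the rest of this proof, expectations are under $Q$ and implied constants may depend on $\lambda$.

\paragraph{The simulation is accurate.}
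If $\lambda=0$ then $P=Q$, so let $\lambda>0$. Put $A_i=M_i-|\nu|$, evaluated at the end of the run. The algorithm's choices and the rewards after alarms cancel from the likelihood ratio, leaving
\[
\frac{dP}{dQ}=\prod_{\text{no alarm}}(1+\lambda A_i)\prod_{\text{alarm},\,s_i=0}(1-\lambda|\nu|)e^{\lambda M_i}\prod_{\text{alarm},\,s_i\ne0}\frac{\lambda M_i}{1-e^{-\lambda M_i}} .
\]
Always $|A_i|\le2\xi$. For an alarmed arm, $|\nu|\le A_i$ and so $M_i\le2A_i$. If $H$ is the number of factors in the last product, then
\begin{equation}\label{eq:llr}
\log\frac{dP}{dQ}=\lambda\sum_iA_i+O\Big(\sum_iA_i^2+\xi H\Big).
\end{equation}

After $t$ pulls, $(L_s+L_{-s})/2\ge\cosh^{-t}s\ge1-ts^2/2$. By \eqref{eq:nu} and the budget, $\sum_iA_i^-\le\ell$. Under $Q$, each $A_i$ evolves as a martingale of mean zero, so $\E\sum_i|A_i|\le2\ell$. Only one of these martingales moves at each pull, so they are orthogonal. Therefore
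\[
\E\Big(\sum_iA_i\Big)^2=\E\sum_iA_i^2\le4\xi\ell\to0,\qquad\xi\,\E H\le\xi\lambda\,\E\sum_{\text{alarm}}M_i\le4\lambda\xi\ell\to0 .
\]
By \eqref{eq:llr}, $dP/dQ\to1$ in $Q$-probability. Hence $\TV(P,Q)=\E(1-dP/dQ)^+\to0$.

\paragraph{The simulation inspects only $[0,1+\eta]$.}
The total inspected length is $\sum_{\text{alarm}}M_i$. For a history $x$ of one arm without an alarm, let
\[
\Psi(x)=\sup\E\big[M_\alpha\mathbf 1\{\text{an alarm occurs}\}-\gamma\cdot(\text{number of further tosses})\big],
\]
where the supremum is over bounded stopping rules that continue $x$ with fair tosses. After an alarm, put $\Psi=M_\alpha$. Then $0\le\Psi\le2\xi$, and Lemma~\ref{lem:alarm} says that $\Psi$ vanishes at the empty history. Tossing once and then continuing almost optimally is an allowed rule. So one fair toss increases $\Psi$ by at most $\gamma$ in expectation.

Let $Y=\sum_i\Psi_i$ at the end of the run. It is at least the inspected length. Let $d_r\le\gamma$ be the conditional mean increment of $\sum_i\Psi_i$ at pull $r$. Then $Y=\sum_rd_r+Y'$, where $Y'$ is the final value of a martingale started at zero. Since $Y\ge0$, we have $\E\sum_rd_r^-\le\E\sum_rd_r^+\le\gamma T$. If pull $r$ changes one arm's value from $\Psi$ to $\Psi_{\rm new}$, its conditional variance is
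\[
\E[\Psi_{\rm new}^2\mid\text{past}]-(\Psi+d_r)^2\le\E[\Psi_{\rm new}^2-\Psi^2\mid\text{past}]+4\xi d_r^- .
\]
Summing over $r$ gives
\[
\Var Y'\le\E\sum_i\Psi_i^2+4\xi\gamma T\le2\xi\,\E Y+4\xi\gamma T\le6\xi\gamma T\to0 .
\]
As $\gamma T\to1$, we have $Y\le1+\eta$ with probability $1-o(1)$.

Given $K\sim\Poi((1+\eta)\lambda)$, place $K$ independent uniform points in $[0,1+\eta]$. They form a Poisson process of rate $\lambda$ on that interval. Let $\mathcal S(K)$ be the transcript simulated from these points, with no points placed beyond $1+\eta$. It agrees with the simulation above with probability $1-o(1)$, and the map $\mathcal S$ does not involve $\lambda$. \qed

\section{Proof of Theorem~\ref{thm:rad}}

\begin{lemma}\label{lem:prior}
Consider algorithms with budget $T$ and real outputs $\hat D$, along a sequence with $N\to\infty$. If $\liminf\P_{\Pi_\lambda}(|\hat D-\sqrt\lambda|\le w')\ge1-\delta$ for every $\lambda\ge0$, then $w'\ge w(\delta)$.
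\end{lemma}

\begin{proof}
By Theorem~\ref{thm:low}, there are randomized rules $D_N$ with the same property when applied to $K\sim\Poi((1+\eta)\lambda)$. Pass to a subsequence along which, for each integer $j\ge0$, the law of $D_N(j)$ converges weakly on $[-\infty,\infty]$. The limits define a rule $D$. The interval $[\sqrt\lambda-w',\sqrt\lambda+w']$ is closed. So the portmanteau theorem and the reverse Fatou lemma give $\P(|D(K)-\sqrt\lambda|\le w')\ge1-\delta$ for every $\lambda$. Infinite values of $D$ can be replaced by zero. The rule $\sqrt{1+\eta}\,D$ shows that $w(\delta)\le\sqrt{1+\eta}\,w'$. Let $\eta\to0$.
\end{proof}

For the lower bound, suppose that $\sqrt\Gamma\,r^*/k<w'<w(\delta)$ along a sequence. Take estimators $\hat\theta$ of radius $kw'/\sqrt\Gamma$, and put $\hat D=\sqrt\Gamma(\hat\theta-\frac12)/k$. Under $\Pi_\lambda$, we have $\sqrt\Gamma(\theta-\frac12)/k\to\sqrt\lambda$ in probability. So the hypothesis of Lemma~\ref{lem:prior} holds with any radius larger than $w'$, a contradiction.

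For the upper bound, fix $\delta'<\delta$ and $w'>w(\delta')$. Use \eqref{eq:est} with a rule of radius $w'$ and error $\delta'$. By Theorem~\ref{thm:up}, on every instance and with probability at least $1-\delta'-o(1)$,
\[
|\hat\theta-\theta|\le\frac k{\sqrt\Gamma}\Big(\frac{w'}{\sqrt{1-\eta}}+\eta\Big).
\]
Let $\eta\to0$, $w'\downarrow w(\delta')$ and $\delta'\uparrow\delta$. \qed

\section{Proof of Theorem~\ref{thm:det}}

Put $m=n/k^2\to\infty$, and fix $\eta\in(0,1/10)$. Note that $n/\epsilon^2=o(\Tarm)$. For budgets of at least $n$, we have $N=n$.

\paragraph{Upper bound for $k\le\log n$.}
Here $\log m\sim\log n$. By Theorem~\ref{thm:rad}, $\eta\Tarm$ pulls give $|\hat\theta-\theta|\le\eta\epsilon$ with probability at least $1-\delta/2$. Pull each arm $\lceil(1+\eta)\log n/(2(1-\eta)^2\epsilon^2)\rceil$ times, and return the arms whose sample mean is at least $\hat\theta$. By Hoeffding's inequality, all sample means are accurate to $(1-\eta)\epsilon$ with probability at least $1-2n^{-\eta}$. The cost is $(1+O(\eta))\Tarm$.

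\paragraph{Upper bound for $k>\log n$.}
Since $\delta$ is regular, Theorem~\ref{thm:rad} provides a fixed $\delta'<\delta$ such that $(1+O(\eta))\Tthr+n$ pulls give $|\hat\theta-\theta|\le(1-\eta)\epsilon$ with probability at least $1-\delta'$. Another $\lceil n/\epsilon^2\rceil$ pulls of random arms give $|\hat\mu-\mu|\le\eta\epsilon$ with probability $1-o(1)$. Assume both bounds, and set
\[
\chi=\max\{\hat\mu+3\eta\epsilon,\ \hat\theta-\epsilon\},\qquad t_1=\Big\lceil\frac{(1+\eta)\log m}{2(1-4\eta)^2\epsilon^2}\Big\rceil,\qquad R=\lceil\log\log n\rceil .
\]
In round $r=1,\dots,R$, pull each remaining arm $rt_1$ times, and discard it if the mean of these pulls is below $\chi$. Then pull each remaining arm $\lceil\log n/(\eta\epsilon)^2\rceil$ times, and return it if this last sample mean is at least $\hat\theta$.

By Chebyshev's inequality, at most $m$ arms have $y_i>\theta+\epsilon$. Each exceeds $\chi$ by at least $(1-4\eta)\epsilon$. The probability that any of them is discarded is at most $m\sum_{r\ge1}m^{-(1+\eta)r}\to0$. With probability at least $1-2/n$, all final sample means are accurate to $\eta\epsilon$. On these events the output is correct.

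The first round costs $(1+O(\eta))\Tarm$. To bound the rest, put $g=\chi-\mu$. Then $g\ge\max\{2\eta\epsilon,k\sigma-2\epsilon\}\ge\eta k\sigma/2$. So at most $16n/(\eta k)^2$ arms have $y_i>\mu+g/2$. As $k>\log n$, all pulls of these arms together cost $o(\Tarm)$. Every other arm passes a round with probability at most $m^{-\eta^2}$. The expected cost of those arms after the first round is at most
\[
nt_1\sum_{r\ge2}r\,m^{-\eta^2(r-1)}+n\,m^{-\eta^2R}\Big\lceil\frac{\log n}{\eta^2\epsilon^2}\Big\rceil=o(\Tarm).
\]
By Markov's inequality, capping all later pulls at $\eta\Tarm$ adds $o(1)$ to the error probability. Thus $T^*\le(1+O(\eta))(\Tarm+\Tthr)$ for large $n$.

\paragraph{Lower bound $\Tarm$.}
Suppose that the budget is at most $(1-\eta)\Tarm$. Fix $\zeta>0$ small in terms of $\eta$, and put $\rho=\zeta^2/(48k^2)$. Let the arms be independent Bernoulli arms whose means are $\frac12\pm(1+2\zeta)\epsilon$ with probability $\rho$ each, and $\frac12$ otherwise. Call them high, low and fair. Since $n\rho\to\infty$, with probability $1-o(1)$ at most $3n\rho$ arms are not fair. In that case $|\theta-\frac12|\le(1+k)\sqrt{12\rho}\,\epsilon\le\zeta\epsilon$, and a correct output contains all high arms and no low arm.

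Given the transcript, the types of the arms are independent. Let $L_i^\pm$ be the likelihood ratios of high and low against fair for arm $i$. Whatever the output is, the conditional probability that it contains all high arms and no low arm is at most $\exp(-\sum_ie_i)$, where
\[
e_i=\frac{\rho\min\{L_i^+,L_i^-\}}{1-2\rho+\rho L_i^++\rho L_i^-}.
\]
Put $t_*=(1-\eta/2)\log m/(2\epsilon^2)$. At least $\eta n/2$ arms are pulled at most $t_*$ times. Draw all reward sequences in advance. Call an arm \emph{calm} if it is fair and its signed sum satisfies $|S_t|\le\sqrt{8t_*/\eta}$ for all $t\le t_*$. By Kolmogorov's inequality, an arm fails to be calm with probability at most $\eta/8+2\rho\le\eta/6$, independently of the others. So with probability $1-o(1)$, at least $\eta n/4$ arms are calm and are pulled at most $t_*$ times.

High and low arms have parameters $\pm s$ with $s\sim2(1+2\zeta)\epsilon$. For the $\eta n/4$ arms just found, $s|S_t|=O(\sqrt{\log m})$, and hence
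\[
m^{-(1+2\zeta)^2(1-\eta/2)-o(1)}\le L_i^\pm\le m^{o(1)} .
\]
For small $\zeta$, this gives $\sum_ie_i\ge\frac\eta4\,n\rho\,m^{-1+\eta/4-o(1)}\to\infty$. The success probability therefore tends to zero.

\paragraph{Lower bound $\Tthr$.}
By the previous bound, we may assume that $\Tthr\ge\Tarm$. Suppose that the budget $T=\lfloor(1-\eta)\Tthr\rfloor\ge n$ suffices along a sequence. Fix $\zeta>0$ with $(1+2\zeta)\sqrt{1-\eta}<1$. Choose integers $b\to\infty$ so slowly that $b\epsilon\to0$ and $b^3/m\to0$.

Draw $n-b$ arms from the prior $\Pi_\lambda$ for $n-b$ arms and budget $T$. The corresponding scale is $\Gamma\sim(1-\eta)w(\delta)^2k^2/\epsilon^2$. Add $b$ simulated Bernoulli arms, called probes, with means $\frac12+j\zeta\epsilon$ for $j=1,\dots,b$. The probes contribute at most $b^3\epsilon^2/n=o(1/\Gamma)$ to the second moment about $\frac12$, and $o(\Gamma^{-1/2})$ to $\mu-\frac12$. So the threshold of the combined instance still satisfies
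\[
\sqrt\Gamma\,(\theta-\tfrac12)/k\to\sqrt\lambda\quad\text{in probability.}
\]
In particular, with probability $1-o(1)$, the value $\theta+\epsilon$ lies strictly between $\frac12$ and the largest probe mean.

Run the detection algorithm, and let $\hat\theta$ be the smallest mean of a probe in its output, or zero if there is none. A correct output then gives $\theta-\epsilon\le\hat\theta\le\theta+(1+\zeta)\epsilon$. Thus $\hat D=\sqrt\Gamma(\hat\theta-\frac12)/k$ satisfies the hypothesis of Lemma~\ref{lem:prior} with $w'=(1+2\zeta)\sqrt{1-\eta}\,w(\delta)<w(\delta)$, a contradiction.

Letting $\eta\to0$ in the four bounds completes the proof. \qed

\end{document}
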